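# Does a QNN Need T Gates to Converge? The Cost of Stationarity for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant training of a quantum neural network (QNN) has been priced by the T gates needed to evaluate gradients at generic angles until the gradient norm falls below $\Delta$. A learner, however, chooses its own angles, and multiples of $\pi/2$ cost nothing. We ask how many T gates the target itself requires when every non-Clifford gate is trainable. For the layered ring model with parity readout the answer is none: one Clifford point is exactly stationary for all datasets. In general there is no such shortcut. For any circuit with $t$ rotations, we build a QNN with $2t+1$ parameters in which every approximate stationary point, including saddles and maxima, runs that circuit and stores its output in a weight. Reaching stationarity with $P$ parameters is therefore BQP-complete, even at $\Delta=P^{1/2-\gamma}$, although it is classically easy at $\Delta=\sqrt{P/\log P}$. At every $\Delta$, $O(P)$ T gates per circuit suffice, while $o(P)$ would allow circuits with $t$ T gates to be simulated in time $2^{o(t)}$. For learners that read one Pauli outcome per circuit, $o(P)$ non-Clifford rotations would place BQP in subexponential classical time.

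## 1 Introduction

The FT-QNN study (Anonymous, 2027) derives synthesis precision from a convergence target $\|\nabla L\|\le\Delta$. It obtains a cost of $\Theta(\log(1/\Delta))$ T gates per rotation, with a lower bound that assumes generic angles. That assumption restricts the optimizer. Another optimizer could stay at or near Clifford angles, where circuits are cheap and classically simulable, and it needs to find only one stationary point. **RQ1:** Can stationarity be reached with no T gates at all?

A negative answer needs more than a loss that is hard to evaluate somewhere. Fixed non-Clifford gates are unavailable, so the data must force the trainable gates into a hard configuration at every stationary point. **RQ2:** Can a training set do this, and at which targets $\Delta$?

If it can, the cost should be measured against all algorithms. **RQ3:** What is the least T count per circuit with which any efficient learner can guarantee stationarity?

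Our contributions are as follows:

1. **A free stationary point.** Every architecture in the FT-QNN experiments has an exactly stationary Clifford point that does not depend on the data (Proposition 1).
2. **From stationarity to computation.** A training set can program all stationary points at once, using two parameters per gate (Theorem 1). Stationarity is BQP-complete at every target polynomially below the trivial one (Corollary 1).
3. **From computation to T cost.** A constant number of T gates per parameter suffices at every $\Delta$ (Theorem 2). Under explicit complexity assumptions, this order is optimal (Theorem 3).

## 2 Related Work

**A. Complexity of training:** Global optimization of variational circuits is NP-hard (Bittel & Kliesch, 2021), and so is approaching an exact local minimizer (Koh et al., 2026). A small gradient is a weaker goal, which a quantum computer reaches efficiently. The closest work is that of Nemkov et al. (2024). They consider the same gate model and show, under barren-plateau hypotheses, that Clifford critical points are plentiful. Chen et al. (2023) prove BQP-hardness for local minima of Hamiltonians under thermal perturbations, but find the problem classically easy under local unitary perturbations.

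**B. Trainability and simulation:** Cerezo et al. (2023) and Gil-Fuster et al. (2024) obtain trainable models that resist simulation by placing a hard computation in gates that are not trained. Senge (2026, §10.30.8) reports BQP-hardness of evaluating the ring ansatz at prescribed small angles. Neither approach constrains a learner that sets every non-Clifford angle itself.

**C. Rotation cost:** Implementing one rotation to error $\epsilon$ can require $\Omega(\log(1/\epsilon))$ T gates (Beverland et al., 2020). Mixing improves the constant (Campbell, 2017; Hastings, 2017). Signed mixtures remove bias from expectation values, at a cost per generic rotation that is logarithmic in the number of rotations (Koczor et al., 2024; Bothe et al., 2026). Zhang et al. (2026) achieve constant overhead at inverse-polynomial error by injecting mass-produced rotation states.

**Positioning:** To our knowledge, Theorems 1 and 3 give the first hardness result and the first algorithm-independent T-cost bound for stationarity when all non-Clifford gates are trainable. Several ingredients are borrowed. Adapting rotation signs to Pauli byproducts comes from measurement-based computation (Raussendorf & Briegel, 2001). Separating the weights of loss terms is standard in classical reductions (e.g., Fearnley et al., 2024). Marshall et al. (2023) iterate a hypothetical resource saving to limit circuit cutting. Theorem 2 mainly combines the tools in **C** with Hamming-weight phasing (Gidney, 2018), and we include it to show that the lower bound has the right order.

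## 3 Method

**Fully trainable QNNs:** For a Hermitian Pauli string $Q$, let $R_Q(a)=e^{-iaQ/2}$. The circuit $U(\theta)$ acts on $n$ qubits. It consists of fixed Clifford gates and $P$ Pauli rotations, each with its own parameter. The inputs $|\psi_i\rangle$ are products of single-qubit stabilizer states, so encoding uses no T gates. The labels are $y_i=\pm1$. The observable $O$ is a real combination of Pauli strings whose coefficients have absolute sum at most 1. Put

$$f_i(\theta)=\langle\psi_i|U(\theta)^\dagger OU(\theta)|\psi_i\rangle,\qquad L(\theta)=\frac1m\sum_{i=1}^m(f_i(\theta)-y_i)^2 .$$

The *stationarity problem* asks for $\theta$ with $\|\nabla L(\theta)\|_2\le\Delta$. Its size $N$ is the larger of its description length and $1/\Delta$. Every point satisfies $\|\nabla L\|_2\le4\sqrt P$.

**Learners:** A *learner* is a randomized classical algorithm that solves this problem in time $\mathrm{poly}(N)$ with probability at least $2/3$. It may run any Clifford+T circuits, with ancillas, intermediate measurements and classical feed-forward. It keeps no quantum state between runs. Its *T cost* is the largest number of T gates in one run.

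A *one-bit learner* instead runs unitary circuits of Clifford gates and arbitrary Pauli rotations, each ending in one Pauli measurement. Its *rotation cost* is the largest number of non-Clifford rotations in one run, with a T gate counted as one rotation. Parameter-shift training is of this type. All time and cost bounds are required to hold for every sequence of outcomes.

**Target computation:** Fix Pauli strings $Q_0,\dots,Q_t$ on a $w$-qubit register $D$, and define

$$V_k(x)=R_{Q_k}(x_k)\cdots R_{Q_1}(x_1),\qquad V=V_t,\qquad z(x)=\langle0^w|V(x)^\dagger Q_0V(x)|0^w\rangle .$$

We want $z(\vartheta)$ to accuracy $\epsilon\in(0,1)$ for given angles $\vartheta$. By changing signs of axes and ignoring a global phase, we may assume that $\vartheta_k\in[0,\pi]$ and $Q_k\ne-I$ for $k\ge1$. Each such $Q_k$ has a product stabilizer eigenstate $|\chi_k\rangle$ with eigenvalue $+1$.

**Paired rotations:** Rewarding $\cos(\theta_k-\vartheta_k)$ for each gate would not work. All $2^t$ points $\vartheta+\pi e$ with $e\in\{0,1\}^t$ would be stationary. Each shift by $\pi$ inserts a Pauli error, which reverses the later rotations that anticommute with it. We allow these errors and let the data compensate for them.

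Add control qubits $A_0,\dots,A_t$ and $B_1,\dots,B_t$, and a nonempty register $E$ of padding qubits. For $k=1,\dots,t$ in order, apply

$$R_{Q_kZ_{A_k}}(a_k)\quad\text{and then}\quad R_{Q_kZ_{B_k}}(b_k).$$

Then apply $R_{Q_0Z_{A_0}}(\varphi)$. With $A_kB_k=|00\rangle$, pair $k$ rotates the data by $a_k+b_k$, which performs the computation. With $A_kB_k=|01\rangle$, it rotates by $d_k=a_k-b_k$, which will expose the Pauli error alone.

Finish with a Hadamard gate on every control qubit, a CNOT from $A_k$ to $B_k$ for each $k\ge1$, and CNOTs from one padding qubit to all of $D$. The readout is the magnetization $O=\frac1n\sum_qZ_q$. Write $g_i=nf_i$.

**Training set:** Put $M=\lceil100t/\epsilon\rceil$, $W=t^2M^2$ and $\eta=\epsilon/12$. Choose integers $u_k,v_k\in[0,M]$ within 1 of $M\cos(\vartheta_k/2)$ and $M\sin(\vartheta_k/2)$, respectively. Define

$$h_k(d)=\langle\chi_k|V_{k-1}(d)^\dagger Q_kV_{k-1}(d)|\chi_k\rangle .$$

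The default input has $|+\rangle$ on each padding qubit and $|0\rangle$ elsewhere. Table 1 lists the examples, all with label $+1$. Here $|{\pm i}\rangle$ are the eigenstates of $Y$.

*Table 1: Training examples, for $k=1,\dots,t$.*

| Change from the default input | Copies | Value of $g_i$ |
|---|---|---|
| $A_kB_k=\lvert{+},{+}\rangle,\ \lvert{-},{-}\rangle,\ \lvert{+i},{+i}\rangle,\ \lvert{-i},{-i}\rangle$ | $W$ each | $2\cos d_k$, summed over the four |
| $A_k=\lvert+\rangle$ | $u_k$ | $\cos a_k$ |
| $A_k=\lvert{-i}\rangle$, $D=\lvert\chi_k\rangle$, $B_j=\lvert1\rangle$ for $j<k$ | $v_k$ | $h_k(d)\sin a_k$ |
| $A_0=\lvert+\rangle$ | 1 | $\cos\varphi$ |
| $A_0=\lvert{-i}\rangle$ | 1 | $z(a+b)\sin\varphi$ |

There are $m=O(t^5/\epsilon^2)$ examples. Pad to $n=\max\{w+2t+2,\lceil8m/\eta\rceil\}$ qubits, and set $\Delta=\eta/(mn)$.

## 4 Theoretical Analysis

**A. A free stationary point** *(answers RQ1 for the ring model)*

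The FT-QNN model applies $R_Y$ and $R_Z$ to every qubit in each layer, followed by a ring of CZ gates. It takes inputs $\bigotimes_qR_Y(x_q)|0\rangle$ with arbitrary real $x_q$ and measures $Z^{\otimes n}$.

***Proposition* 1** (Data-independent stationary point)**.** *Suppose this model has at least four qubits and two layers. Set the first-layer $R_Z$ angles and the last-layer $R_Y$ angles to $\pi/2$, and all other angles to 0. At this point $\nabla L=0$ for every dataset (Proof: Appendix B.1).*

The model predicts 0 on every input there, so it meets the target without learning anything. This is consistent with the FT-QNN lower bound, whose generic-angle assumption excludes the point.

**B. Programming every stationary point** *(answers RQ2; completes RQ1)*

***Lemma* 1** (Loss landscape)**.** *The values in Table 1 are correct. At every $\Delta$-stationary point of $L$, each partial derivative of*

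$$F=2W\sum_k\cos d_k+\sum_k\big[u_k\cos a_k+v_kh_k(d)\sin a_k\big]+\cos\varphi+z(a+b)\sin\varphi \tag{1}$$

*with respect to $(a,b,\varphi)$ has absolute value at most $\eta$ (Proof: Appendix B.2).*

The first sum forces each $d_k$ close to a multiple of $\pi$. Then $h_k(d)$ is nearly a sign, which records whether earlier errors have reversed gate $k$. The second sum gives $a_k$ the same sign. Any remaining shift by $\pi$ is common to $a_k$ and $b_k$, so it disappears from their sum modulo $2\pi$.

***Theorem* 1** (Every stationary point computes)**.** *The QNN of Section 3 has $P=2t+1$ parameters and size $\mathrm{poly}(w,t,1/\epsilon)$, and can be constructed in polynomial time. Let $(a,b,\varphi)$ be any $\Delta$-stationary point. Let $e_k$ be the integer nearest to $(a_k-b_k)/\pi$, put $\Pi=Q_t^{e_t}\cdots Q_1^{e_1}$, and define $s_0=\pm1$ by $\Pi^\dagger Q_0\Pi=s_0Q_0$. Then*

$$\min_\alpha\big\|V(a+b)-e^{i\alpha}\,\Pi\,V(\vartheta)\big\|\le\epsilon,\qquad\big|s_0\tan\varphi-z(\vartheta)\big|\le\epsilon/2$$

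*(Proof: Appendix B.3).*

***Corollary* 1** (Stationarity is BQP-complete)**.** *The stationarity problem is solvable in quantum polynomial time. Every problem in PromiseBQP reduces to one instance of it, with classical polynomial-time pre- and postprocessing. This remains true at $\Delta=P^{1/2-\gamma}$ for every fixed $\gamma>0$, and in particular at $\Delta=1$ (Proof: Appendix B.4).*

**Answer to RQ1 and RQ2:** *the ring model needs no T gates, but in general the data can make every stationary point as hard to find as the output of an arbitrary quantum computation.*

**C. Sufficient T cost** *(supports RQ3)*

***Theorem* 2** (No precision factor)**.** *There is a learner with T cost $O(\min\{P,P/\Delta^2\})$, and a one-bit learner whose rotation cost obeys the same bound. The implied constants are absolute. The problem can also be solved classically in time $2^{O(P/\Delta^2)}\mathrm{poly}(N)$ (Proof: Appendix B.5).*

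The classical time is polynomial for $\Delta\ge\sqrt{P/\log P}$. The exponent $1/2$ in Corollary 1 is therefore the threshold.

**D. Necessary T cost** *(answers RQ3)*

An *estimation task* asks for the Pauli expectation value of a circuit of Clifford gates and $t$ rotations, to accuracy $\epsilon$ and with bounded failure probability. Its size is the larger of its description length and $1/\epsilon$.

***Theorem* 3** (Lower bounds for arbitrary learners)**.**

*(a) There is an absolute constant $k_0$ with the following property. If some learner has T cost $o(P)$ on instances with $N\le P^{k_0}$, then Pauli expectation values of Clifford+T circuits with $t$ T gates can be estimated to accuracy $1/3$ in classical time $2^{o(t)}$, after polynomial-time preprocessing.*

*(b) Fix $k\ge1$ and $0<c<1/2$. Suppose some one-bit learner has rotation cost at most $cP$ whenever $P$ is sufficiently large and $P\ge(\log_2N)^k$. Then, for some $\gamma<1$, estimation tasks of size $N$ can be solved in classical time $2^{O(t^\gamma\log^kN)}$.*

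*(c) If the rotation cost in (b) is $o(P)$, then $\mathrm{BQP}\subseteq\mathrm{BPTIME}(2^{\ell^\delta})$ for every $\delta>0$, where $\ell$ is the input length (Proof: Appendix B.6).*

Parts (b) and (c) depend on the linear parameter count in Theorem 1. A cheap learner turns one estimation task into several tasks with fewer rotations. Each of these can be turned back into a training problem for the same learner.

**Answer to RQ3:** *$O(P)$ T gates per circuit suffice, however small $\Delta$ is, and $o(P)$ do not unless classical simulation is subexponential in the T count.*

## 5 Limitations and Conclusion

**Limitations:** The lower bounds are conditional, as they must be: if PromiseBQP equals PromiseBPP, no T gates are needed. The bound for adaptive learners uses a stronger hardness assumption than the bound for one-bit learners. Costs are per run, and Theorem 2 uses feed-forward and signed weights, which FT-QNN does not. The hard instances are artificial, with large polynomial size, constant labels and predictions of order $1/n$. They differ from Proposition 1 in wiring, encoding and readout. We have not settled the case of arbitrary wiring with a single Pauli observable, or with a single training example.

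**Conclusion:** Stationarity alone does not certify learning, since the ring model attains it for free. Guaranteeing it for every QNN nevertheless takes the full power of quantum computation. In the worst case, the T count per circuit is governed by the number of parameters, and the factor $\log(1/\Delta)$ can be avoided.

## Appendix A: Conventions

Angles in circuit descriptions are rational numbers or rational multiples of $\pi$. We use three standard facts.

**(F1) Normal form.** Commuting Clifford gates to the end puts any estimation task in the form $z(\vartheta)$, with the same $t$. We may also take $w\le t+1$. The $X$-parts of $Q_0,\dots,Q_t$ span a binary space of dimension at most $t+1$, and a CNOT circuit, which fixes $|0^w\rangle$, moves this space onto the first $t+1$ qubits. The other qubits then meet only $I$ and $Z$ and can be deleted.

**(F2) Derivatives.** The expectation of an observable of norm at most 1 has the form $c_0+c_1\cos x+c_2\sin x$ in each angle $x$, with $c_1^2+c_2^2\le1$. Its first and second derivatives in $x$ are therefore bounded by 1. In particular, $z$ and $h_k$ are 1-Lipschitz in the $\ell_1$ norm, and every QNN satisfies $0\le L\le4$, $|\partial_jL|\le4$ and $|\partial_j^2L|\le6$.

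**(F3) Direct simulation.** Conjugation by a rotation turns a Pauli string into at most two. An estimation task of size $N$ can therefore be solved in time $2^t\,\mathrm{poly}(N)$.

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 1

The CZ ring squares to the identity and maps $X_q$ to $Z_{q-1}X_qZ_{q+1}$. It therefore fixes $Z^{\otimes n}$, and it fixes $X^{\otimes n}$ up to sign. Propagate the observable backward at the stated point. The last $R_Y$ layer turns it into $\pm X^{\otimes n}$, and the first $R_Z$ layer turns that into $\pm Y^{\otimes n}$.

We have $\partial_j(U^\dagger OU)=\frac i2[\widetilde G_j,U^\dagger OU]$, where $\widetilde G_j$ is the $j$th generator conjugated by the gates before it. Those gates form a power of the ring between two layers of single-qubit Cliffords. Hence $\widetilde G_j$ is a Pauli string of weight at most 3.

The derivative is thus zero or a Pauli string with $Y$ on at least $n-3\ge1$ qubits. Since $\langle Y\rangle=0$ in every state $R_Y(x)|0\rangle$, both $f_i$ and $\nabla f_i$ vanish. □

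### B.2 Proof of Lemma 1

Conjugating $\sum_qZ_q$ by the final Clifford gates gives

$$G=X_{A_0}+\sum_{k=1}^t\big(X_{A_k}+X_{A_k}X_{B_k}\big)$$

plus terms containing $Z$ on a padding qubit. The latter have expectation zero. Hence $g_i$ is the expectation of $G$ after the rotations.

A control qubit that starts in $|0\rangle$ or $|1\rangle$ stays there, so every term with $X$ on that qubit contributes zero. At most two terms of $G$ remain in each example. By (F2), $|g_i|\le2$ and $|\partial_jg_i|\le2$.

Each control qubit $A$ is touched by exactly one rotation, and

$$R_{QZ_A}(a)^\dagger X_AR_{QZ_A}(a)=\cos a\,X_A-\sin a\,QY_A . \tag{2}$$

Thus $X_A$ has expectation $\pm\cos a$ on the input $|\pm\rangle$. On the input $|{\pm i}\rangle$ it has expectation $\mp\langle Q\rangle\sin a$, where $\langle Q\rangle$ is evaluated just before that rotation. The data state at that time is $V_{k-1}(d)|\chi_k\rangle$ in row 3 and $V(a+b)|0^w\rangle$ in row 5. This proves rows 2–5.

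In row 1, the contributions of $X_{A_k}$ cancel in pairs. Pair $k$ conjugates $X_{A_k}X_{B_k}$ to

$$(\cos a_k\,X_{A_k}-\sin a_k\,Q_kY_{A_k})(\cos b_k\,X_{B_k}-\sin b_k\,Q_kY_{B_k}).$$

Since $Q_k^2=I$, its expectation is $\cos a_k\cos b_k$ on the first two inputs and $\sin a_k\sin b_k$ on the last two. The four values sum to $2\cos d_k$.

It follows that $F=\sum_ig_i$. Differentiating $L=\frac1m\sum_i(g_i/n-1)^2$ gives

$$\partial_jF=\frac1n\sum_ig_i\,\partial_jg_i-\frac{mn}2\,\partial_jL .$$

At a $\Delta$-stationary point, $|\partial_jF|\le4m/n+mn\Delta/2\le\eta$. □

### B.3 Proof of Theorem 1

The size and construction time follow from Section 3. Let $\Pi_k=Q_k^{e_k}\cdots Q_1^{e_1}$, with $\Pi_0=I$. For $k\ge1$, define $s_k=\pm1$ by $\Pi_{k-1}^\dagger Q_k\Pi_{k-1}=s_kQ_k$.

*Step 1: the differences.* From (1),

$$\partial_{b_k}F=2W\sin d_k-\sum_{l>k}v_l\sin a_l\,\partial_kh_l(d)+\sin\varphi\,\partial_kz(a+b).$$

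Lemma 1 and (F2) give $2W|\sin d_k|\le\eta+(t-1)M+1\le tM$. Since $\operatorname{dist}(x,\pi\mathbb Z)\le\frac\pi2|\sin x|$, we get $|d_k-\pi e_k|\le tM/W$. Therefore

$$\|d-\pi e\|_1\le1/M. \tag{3}$$

Up to a phase, $V_{k-1}(\pi e)=\Pi_{k-1}$. Hence $h_k(\pi e)=s_k$, and (3) gives $|h_k(d)-s_k|\le1/M$.

*Step 2: the sums.* The operator $\partial_{a_k}+\partial_{b_k}$ annihilates every function of $d$, so

$$(\partial_{a_k}+\partial_{b_k})F=-u_k\sin a_k+v_kh_k(d)\cos a_k+2\sin\varphi\,\partial_kz(a+b).$$

The sum of the first two terms on the right has absolute value at most $2\eta+2\le4$. Replace $h_k(d)$ by $s_k$, then $v_k$ by $M\sin(\vartheta_k/2)$, and then $u_k$ by $M\cos(\vartheta_k/2)$. Each replacement changes that sum by at most 1. Thus

$$M\,\big|\sin(a_k-s_k\vartheta_k/2)\big|\le7,$$

and $a_k$ lies within $11/M$ of $s_k\vartheta_k/2+\pi\mathbb Z$.

Put $x_k=s_k\vartheta_k-\pi e_k$. Using $a_k+b_k=2a_k-d_k$ and (3),

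$$\sum_k\operatorname{dist}\big(a_k+b_k-x_k,\ 2\pi\mathbb Z\big)\le\frac{22t+1}M\le\frac\epsilon4 . \tag{4}$$

*Step 3: the Pauli errors move to the end.* Write $\simeq$ for equality up to a phase. We claim that $V_k(x)\simeq\Pi_kV_k(\vartheta)$. This holds for $k=0$, and inductively

$$V_k(x)\simeq Q_k^{e_k}R_{Q_k}(s_k\vartheta_k)\,\Pi_{k-1}V_{k-1}(\vartheta)=Q_k^{e_k}\Pi_{k-1}\,R_{Q_k}(\vartheta_k)V_{k-1}(\vartheta)=\Pi_kV_k(\vartheta).$$

Changing an angle by $r$ moves $V$ by at most $|r|/2$ in operator norm, and a shift by $2\pi$ changes only its sign. With (4), this proves the first inequality. The claim also gives $z(x)=s_0z(\vartheta)$, so

$$|z(a+b)-s_0z(\vartheta)|\le\epsilon/4. \tag{5}$$

*Step 4: the output weight.* Lemma 1 gives

$$|\partial_\varphi F|=|z(a+b)\cos\varphi-\sin\varphi|\le\eta .$$

Hence $|\sin\varphi|\le|\cos\varphi|+\eta$. Since $|\sin\varphi|+|\cos\varphi|\ge1$, we have $|\cos\varphi|\ge(1-\eta)/2\ge1/3$. Dividing gives $|\tan\varphi-z(a+b)|\le3\eta=\epsilon/4$. Together with (5), this proves the second inequality. □

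### B.4 Proof of Corollary 1

The quantum algorithm is given by Theorem 2, whose proof is independent of this one.

Deciding whether a Clifford+T circuit has $z\ge1/3$ or $z\le-1/3$ is PromiseBQP-complete. Apply (F1) and Theorem 1 with $\epsilon=1/3$. At any $\Delta$-stationary point, the sign of $s_0\tan\varphi$ decides the instance.

For the larger target, replace each rotation by $K$ consecutive rotations about the same axis, each with its own parameter. The new loss $L'$ has $P'=KP$ parameters and equals $L$ evaluated at the block sums. Thus $\|\nabla L'\|_2=\sqrt K\,\|\nabla L\|_2$. If $\|\nabla L'\|_2\le(P')^{1/2-\gamma}$, then

$$\|\nabla L\|_2\le K^{-\gamma}\sqrt P\le\Delta$$

for $K=\lceil(\sqrt P/\Delta)^{1/\gamma}\rceil$, which is polynomial. □

### B.5 Proof of Theorem 2

***Lemma* 2** (Estimation at constant cost per rotation)**.** *An estimation task with $r\ge1$ rotations can be solved in time polynomial in its size by adaptive runs with $O(r)$ T gates each. The constant does not depend on $\epsilon$.*

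*Proof.* If $\epsilon<8\cdot2^{-r}$, then (F3) is already polynomial. Assume otherwise. By Clifford conjugation, take every rotation to be a single-qubit $R_Z$.

*Step 1: signed correction.* Describe unital qubit channels by their $3\times3$ Bloch matrices. The conjugations by $I,X,Y,Z$, taken with coefficients $\frac14(1,1,-1,-1)$, give $\operatorname{diag}(1,0,0)$. These coefficients sum to zero and have absolute sum 1. Composing with Cliffords gives every other matrix unit.

Suppose a mixture of unitary channels has a Bloch matrix at entrywise $\ell_1$ distance $\xi$ from that of a rotation. Then the rotation channel equals the mixture plus a signed combination of Clifford channels of total weight $\xi$. Sample one term in proportion to the absolute value of its coefficient, and multiply the final outcome by its sign times $1+\xi$. By linearity the expected outcome is unchanged. Applied one gate at a time, this also holds inside an adaptive circuit.

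*Step 2: rounding.* Choose a power of two $K\in[4\sqrt r,8\sqrt r)$ and put $\lambda=2\pi/K$. Round each angle randomly to an adjacent multiple of $\lambda$, preserving its mean. The expected sine and cosine each change by at most $\lambda^2/8$, so $\xi\le\lambda^2/2\le\pi^2/(8r)$. After signed correction all angles lie on the grid, and the total weight is at most $e^{\pi^2/8}<4$.

*Step 3: injection.* A CNOT and a measurement consume $R_Z(x)|+\rangle$ and apply $R_Z(\pm x)$ with a uniformly random sign. On the wrong sign, repeat with $2x$, which is also on the grid. The number of states used for one rotation is dominated by a geometric variable $H$ with $\mathbb E(3/2)^H=3$, independently across rotations.

Abort with output 0 if more than $5r$ states are requested. By Markov's inequality, this has probability at most $(3(2/3)^5)^r<2^{-r}$. The resulting bias is at most $4\cdot2^{-r}\le\epsilon/2$.

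*Step 4: supply.* Prepare the states on demand in batches of $K$ equal copies, and store unused copies. To make a batch, start from $|+\rangle^{\otimes K}$, compute the Hamming weight with $O(K)$ Toffoli gates, apply $R_Z(2^jx)$ to its $j$th bit, and uncompute. There are $K$ grid angles, so at most $5r/K+K=O(\sqrt r)$ batches are needed. They use $O(r)$ T gates and $O(\sqrt r\log2r)$ further rotations.

Replace each further rotation by a Solovay–Kitaev word of accuracy $1/(2r)$ and length $\mathrm{polylog}(2r)$ (Dawson & Nielsen, 2006), with signed correction. This adds $O(r)$ T gates and no bias. It multiplies the weight by $(1+O(1/r))^{O(\sqrt r\log 2r)}=O(1)$.

The weighted outcome is bounded by an absolute constant, so averaging $O(\epsilon^{-2})$ runs suffices. □

*Proof of Theorem 2.* Choose a rational $\delta\in[\Delta/(2\sqrt P),\Delta/\sqrt P]$ and start at $\theta=0$. Estimate every $\partial_jL$ to within $\delta/4$. If all estimates have magnitude at most $3\delta/4$, stop. In that case $\|\nabla L\|_2\le\delta\sqrt P\le\Delta$.

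Otherwise we have found a coordinate with $|\partial_jL|>\delta/2$, and we know the sign of this derivative. Move that coordinate downhill by $\delta/12$. By (F2), the loss falls by at least $\delta^2/24-3(\delta/12)^2=\delta^2/48$. We may therefore cap the number of moves at $192/\delta^2\le768P/\Delta^2$.

Each move changes one angle, and parameter shifts by $\pm\pi/2$ preserve Clifford angles. Every circuit needed for the gradient thus has at most $\min\{P,768P/\Delta^2\}$ non-Clifford rotations. The three claims follow by evaluating these circuits through Lemma 2, by direct execution, or through (F3). Repetition makes the total failure probability less than $1/3$. □

### B.6 Proof of Theorem 3

**(a)** Apply (F1) and Theorem 1 with $w\le t+1$ and $\epsilon=1/3$. The resulting QNN has $P=2t+1$ and $N\le P^{k_0}$ for an absolute constant $k_0$.

An adaptive Clifford circuit with $\tau$ T gates can be sampled classically, with negligible error, in time $2^{O(\tau)}$ times a polynomial in its size (Aaronson & Gottesman, 2004; Bravyi et al., 2016). Simulating all runs of the learner therefore takes time $2^{o(t)}$. Output $s_0\tan\varphi$, and take a median of repetitions to reduce the failure probability.

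**(b)** Fix $\rho\in(2c,1)$. Choose $t_0$ so that for every $t'>t_0$, the value $P=2t'+1$ is sufficiently large for the hypothesis and $c(2t'+1)\le\rho t'$.

*Step 1: one level of the recursion.* Given a task with $t'$ rotations, build the QNN of Theorem 1 and simulate the learner on it. Let $q$ bound the number of its runs.

Each run is itself an estimation task. Assume inductively that we can solve such a task to accuracy $1/(20q)$ with probability at least $0.6$. A median of $O(\log 2q)$ attempts reduces the failure probability to $1/(40q)$. Clip the median to $[-1,1]$, and give the learner a random sign with that mean.

Conditioned on the history, this sign is within total variation distance $1/(40q)+1/(40q)$ of the true outcome. The whole simulation is therefore within distance $1/20$ of the true execution. It finds a stationary point with probability at least $2/3-1/20>0.6$, and Theorem 1 then solves the original task. This closes the induction on the success probability.

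*Step 2: growth of the tasks.* There is a constant $C\ge2$, depending on the learner's running time but not on $c$ or $\rho$, with the following property. For a task of size at most $N'$, where $N'\ge2$, each of these is at most $(N')^C$:

- the size of the QNN;
- the size of each subtask;
- the number of subtasks;
- the remaining classical work.

Put $N_i=N^{C^i}$. Tasks at depth $i$ then have size at most $N_i$.

*Step 3: stopping rule.* Define

$$\gamma=\frac{k\ln C}{k\ln C+\ln(1/\rho)},\qquad J=\Big\lceil\frac{(1-\gamma)\ln t}{\ln(1/\rho)}\Big\rceil,\qquad\Lambda=\max\big\{t_0,\ t^\gamma,\ (\log_2N_J)^k\big\}.$$

Then $\gamma<1$, $\rho^Jt\le t^\gamma$ and $C^{kJ}\le C^kt^\gamma$. Hence $\Lambda=O(t^\gamma\log^kN)$. Solve a task by (F3) if it has at most $\Lambda$ rotations, and by Step 1 otherwise.

Consider a task at depth $i<J$ with $t'>\Lambda$ rotations. Its QNN has size at most $N_J$, and it has $2t'+1>(\log_2N_J)^k$ parameters. The hypothesis applies, so each subtask has at most $\rho t'$ rotations. By induction, tasks at depth $i$ have at most $\rho^it$ rotations. The recursion therefore ends by depth $J$.

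*Step 4: running time.* There are at most $N_1\cdots N_i\le N_i^2$ tasks at depth $i$. Apart from its subtasks, each takes time at most $2^\Lambda\,\mathrm{poly}(N_J)$. Since $\log_2N_J\le\Lambda$, the total time is $2^{O(\Lambda)}$.

**(c)** Part (b) now applies to the same learner, and hence with the same $C$, for every small $c>0$. Taking $\rho=3c$ and letting $c\to0$ makes $\gamma$ arbitrarily small.

A BQP computation on inputs of length $\ell$ is an estimation task with $t,N\le\ell^{p}$, for a constant $p$ and all large $\ell$. Given $\delta>0$, choose $\gamma<\delta/p$. The classical running time is $2^{O(\ell^{p\gamma}\log^k\ell)}$, which is at most $2^{\ell^\delta}$ for large $\ell$. □
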